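\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\hP}{\widehat P_n}
\newcommand{\one}{\mathbf{1}}

\title[A Short Proof of Efficiency for ULFS--KDPE]{A Short Proof of Efficiency for Kernel Debiased Plug-in Estimation along the Universal Least Favorable Submodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The ULFS--KDPE estimator of Chen, Liu and Malenica moves an initial density along a kernel flow until an empirical score is small, and then evaluates the target parameter. They showed that the flow exists, that it stops in finite time, and that the resulting estimator is asymptotically linear and efficient. We give a short, self-contained proof of all three statements. We solve for the log-likelihood ratio in the reproducing kernel Hilbert space, where the vector field is bounded and there are no constraints to preserve. Asymptotic linearity then follows from the Cauchy--Schwarz and Chebyshev inequalities, without either of the two Donsker conditions of the original theorem. An example shows that a uniformity in the sample size, used tacitly in the original proof, cannot be omitted.
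\end{abstract}

\maketitle

\section{Introduction}

A plug-in estimator of a pathwise differentiable parameter generally inherits a first-order bias from the fitted distribution. Targeted maximum likelihood estimation (TMLE) removes this bias by moving the fit in the direction of the efficient influence function (EIF), either in repeated steps \cite{vdLR} or along a universal least favorable submodel (ULFS) \cite{vdLG}. Kernel debiased plug-in estimation (KDPE) takes its directions from a reproducing kernel Hilbert space (RKHS), so that the EIF need not be known \cite{Cho}.

Chen, Liu and Malenica \cite{CLM} combined the two constructions. Their estimator follows a flow $\frac{d}{dt}p_t=p_tD(p_t)$ and stops once the empirical mean of $D(p_t)$ is $o(n^{-2})$. Their main result, \cite[Theorem 6.4]{CLM}, states that it is asymptotically linear with the EIF as influence function. Most of the work lies in showing that the estimator is defined at all \cite[Theorems 6.1 and 6.3]{CLM}. The flow is built on a bounded set of densities in a H\"older space, using six auxiliary lemmas, Gr\"onwall's inequality and a continuation argument. The statistical step then controls two empirical process terms through two Donsker classes.

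In this paper we prove the main result, together with the two theorems on which it rests, by a shorter route.

\subsection{Contributions}

First, we change the unknown to $\theta_t=\log(p_t/p_0)$. The direction $D$ is built from orthogonal projections of vectors of norm at most one. Hence $\theta$ follows a bounded vector field defined on the whole RKHS, and it exists for all time. Neither the construction nor the stopping bound requires a H\"older space, a ball that the solution must stay in, or any smoothness of $p_0$. The H\"older statements of \cite{CLM}, with their constants, are read off afterwards from $p_t=p_0e^{\theta_t}$.

Second, we prove asymptotic linearity without evaluating the estimated EIF at the data. Only its population mean enters the error, and in that mean it can be replaced by an element of the RKHS. One empirical process term remains, and a variance computation bounds it. The EIF estimating equation, which is the main step in \cite{CLM}, becomes a one-line consequence of the conclusion.

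Appendix~\ref{app:A} contains the whole argument, and Appendix~\ref{app:B} recovers the H\"older statements. Beyond elementary analysis and probability, they use only the Picard--Lindel\"of theorem. Appendix~\ref{app:C} is not part of the proof. It settles how one hypothesis of \cite{CLM} has to be read.

\subsection{Related Work}

The only earlier proof that we know is that of \cite{CLM}, whose statistical part adapts the analysis of iterative KDPE in \cite{Cho}. We keep three of its ideas: the score inequality of Lemma~\ref{lem:score}, the choice of a close RKHS approximation to the EIF, and the use of the initial mass near each observation to bound the likelihood. All are proved here. Liu, Lopatto and Malenica \cite{LLM} establish existence, stopping and efficiency for a different flow, the one driven by the EIF of a weighted average treatment effect.

Our other tools also have precedents. Densities proportional to $p_0e^\theta$, with $\theta$ in an RKHS, form a kernel exponential family \cite{SFGHK}. Writing a replicator equation in terms of its cumulative payoff is standard in game dynamics \cite{HSV}. Transferring a central limit theorem from the empirical measure to a fit within $o_P(n^{-1/2})$ of it is the usual route to the plug-in property \cite{BR}. It is applied to RKHS balls in \cite{Sri}. Lemma~\ref{lem:equi} also follows from the known Donsker property of such balls, discussed there, and we claim no novelty for its statement.

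\section{Problem Setup and Notation}

We work in the setting of \cite{CLM}. The sample space $\cO=[0,1]^d\times\{0,1\}^2$ has points $o=(x,a,y)$ and consists of four copies of the cube, called slices. Let $\mu$ be Lebesgue measure on each slice, and let $\cM$ be the set of probability measures dominated by $\mu$. The observations $O_1,\dots,O_n$ are independent with law $P^*\in\cM$.

\smallskip
\noindent\textbf{Notation:} We write $Pf=\int f\,dP$, $\Pn$ for the empirical measure, and $\Gn=\sqrt n(\Pn-P^*)$. The norm of $L^2(P^*)$ is $\|\cdot\|_*$ and the Euclidean norm is $|\cdot|$. The relation $U_n\doteq V_n$ means $U_n-V_n=o_P(n^{-1/2})$. Data-dependent quantities in the hypotheses are taken to be measurable.

\subsection{Target Parameter}

The target is $\Psi(P^*)$, where $\Psi:\cM\to\R$ is pathwise differentiable with canonical gradient, or EIF, $\phi^*_P$. That is, $\phi^*_P\in L^2(P)$ has mean zero, and $\Psi$ has derivative $P[\phi^*_Ph]$ along each submodel through $P$ that is differentiable in quadratic mean with score $h$. For a fit $\hP\in\cM$ we abbreviate
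\[
\phi=\phi^*_{P^*},\qquad \phi_n=\phi^*_{\hP}.
\]

\section{Preliminaries}

\subsection{Influence function}

The von Mises remainder $R_2$ is defined by
\begin{equation}\label{eq:vm}
\Psi(\hP)-\Psi(P^*)=-P^*\phi_n-R_2.
\end{equation}
We number the assumptions as in \cite{CLM}.

\begin{assumption}\label{ass:1}
\textup{(a)} $\|\phi_n-\phi\|_*=o_P(1)$. \textup{(b)} $\Gn(\phi_n-\phi)=o_P(1)$.
\end{assumption}

\begin{assumption}\label{ass:2}
$R_2=o_P(n^{-1/2})$.
\end{assumption}

In \cite{CLM}, part (b) is recorded as the consequence of (a) and a Donsker condition on $\phi_n$. Our form of Assumption~\ref{ass:1} is therefore implied by theirs.

\subsection{Reproducing Kernel Hilbert Space}

As in \cite{CLM}, fix $\sigma>0$ and take the Gaussian kernel $K(o,o')=\exp(-|o-o'|^2/2\sigma^2)$. Its RKHS $\cH$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The sections $k_o=K(o,\cdot)$ satisfy $f(o)=\langle f,k_o\rangle$ for $f\in\cH$, and
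\begin{equation}\label{eq:kernel}
\|k_o\|=1,\qquad \|k_o-k_{o'}\|^2=2-2K(o,o')\le |o-o'|^2/\sigma^2.
\end{equation}
So each $f\in\cH$ is bounded by $\|f\|$ and is Lipschitz with constant $\|f\|/\sigma$.

For $q\in L^1(\mu)$ put $m_q=\int k_o\,q(o)\,d\mu(o)$. Then
\begin{equation}\label{eq:embed}
\langle f,m_q\rangle=\int fq\,d\mu,\qquad \|m_q\|\le\|q\|_{L^1}.
\end{equation}
Let $\cQ$ be the set of nonnegative integrable functions with positive integral. For $q\in\cQ$ the function $m_q$ is strictly positive, hence nonzero, and
\[
\Pi_qf=f-\frac{\langle f,m_q\rangle}{\|m_q\|^2}\,m_q
\]
is the orthogonal projection onto $\cH_q=\{f\in\cH:\int fq\,d\mu=0\}$.

\subsection{Differential Equations}

We use the Picard--Lindel\"of theorem in the following form. \emph{If $V:\cH\to\cH$ is bounded and locally Lipschitz, then $\dot\theta_t=V(\theta_t)$, $\theta_0=0$, has a $C^1$ solution on $[0,\infty)$, unique on every interval $[0,\tau]$.} See \cite[\S1]{Dei} for local existence and uniqueness. A solution with bounded speed has a limit at any finite endpoint, and so extends past it.

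\section{One-Step KDPE (ULFS--KDPE)}

Let $\widehat m=\frac1n\sum_ik_{O_i}$. For $q\in\cQ$ define
\begin{equation}\label{eq:D}
r_q=\Pi_q\widehat m,\qquad D(q)=\frac1n\sum_{j=1}^n r_q(O_j)\,\Pi_qk_{O_j}.
\end{equation}
When $q$ is a density this is the direction of \cite{CLM}, whose coefficients are $\frac1n\sum_i\langle\Pi_qk_{O_i},\Pi_qk_{O_j}\rangle=r_q(O_j)$. Projections do not increase norms, so
\begin{equation}\label{eq:bounded}
|r_q(O_j)|\le1,\qquad \|D(q)\|\le1,\qquad D(q)\in\cH_q.
\end{equation}

Starting from a density $p_0$, which may depend on the data, the flow is
\begin{equation}\label{eq:flow}
\frac{d}{dt}p_t=p_t\,D(p_t).
\end{equation}
By a solution we mean a path in $\cQ$ that is continuous in $L^1(\mu)$ and satisfies \eqref{eq:flow} at every point of $\cO$. Every solution in the sense of \cite{CLM} is of this kind. Write $P_t$ for the measure with density $p_t$. Given a tolerance $\delta_n>0$, one stops at a time $t_n$ with $\Pn D(p_{t_n})\le\delta_n$ and reports $\Psi(\hP)$, where $\hP=P_{t_n}$. The next lemma shows what the stopping rule controls.

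\begin{lemma}[Score inequality]\label{lem:score}
For $q\in\cQ$ we have $\|r_q\|^4\le\Pn D(q)\le\|r_q\|^2$, and
\[
|\Pn h|\le\|h\|\,\{\Pn D(q)\}^{1/4}\qquad\text{for all }h\in\cH_q.
\]
\end{lemma}

\section{Theoretical Results}

For $w>0$ let $B_i(w)$ be the set of points in the slice of $O_i$ at distance less than $w$ from $O_i$, and put
\[
J(w)=\max_{1\le i\le n}P_0(B_i(w))^{-1}\in[1,\infty].
\]

\subsubsection*{H\"older notation}
The following is needed only for part (b) of Theorems~\ref{thm:exist} and~\ref{thm:stop}. Fix $\alpha\in(0,1]$ and let $[\cdot]_\alpha$ be the H\"older seminorm. The norm $\|u\|_{1,\alpha}$ of $C^{1,\alpha}(\cO)$ is the maximum over the slices of
\begin{equation}\label{eq:holder}
\|u\|_\infty+\sum_{i=1}^d\|\partial_iu\|_\infty+\sum_{i=1}^d[\partial_iu]_\alpha.
\end{equation}
Since $K$ is smooth, $M_K=\sup_o\|k_o\|_{1,\alpha}$ is finite. Differentiation under the integral gives
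\begin{equation}\label{eq:embedholder}
\|m_q\|_{1,\alpha}\le M_K\|q\|_{L^1}.
\end{equation}
Let $\cB_M$ be the set of densities with $\|p\|_{1,\alpha}\le M$. We collect Assumption 3 of \cite{CLM} and the standing conventions of its Appendix D in one statement. The constant $\sup_oK(o,o)$ that appears there equals one.

\begin{assumption}\label{ass:3}
The density $p_0$ lies in $C^{1,\alpha}(\cO)$, and $M_{1,\alpha}\in(0,\infty)$ is such that
\[
T=\frac{2}{\delta_n}\log\Bigl\{2J\Bigl(\frac{\delta_n}{2M_{1,\alpha}}\Bigr)\Bigr\}
\]
is finite and $\|\Pi_pk_{O_j}\|_{1,\alpha}\le M_{1,\alpha}$ for all $j$ and all $p\in\cB_M$. Here
\[
M=\|p_0\|_{1,\alpha}\exp(C_{\rm alg}M_{1,\alpha}T),\qquad C_{\rm alg}=1+2d^{(1-\alpha)/2}\ge3.
\]
\end{assumption}

By \eqref{eq:embedholder} and $\|m_p\|^2\ge\min K$, the bound on the projected sections holds for every density with $M_{1,\alpha}=M_K(1+1/\min K)$. Any other admissible value may be used.

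\subsection{Existence and Uniqueness of the Flow}

Part (b) of the first theorem, with the uniqueness in part (a), contains \cite[Theorem 6.1]{CLM}. The two parts are proved in Appendices~\ref{app:exist} and~\ref{app:B}.

\begin{theorem}[Existence and uniqueness]\label{thm:exist}
\textup{(a)} For every density $p_0$, equation \eqref{eq:flow} has a solution on $[0,\infty)$, unique on every interval $[0,\tau]$. Each $p_t$ is a density, and
\[
p_t=p_0e^{\theta_t},\qquad \theta_t=\int_0^tD(p_s)\,ds\in\cH,\qquad\|\theta_t\|\le t.
\]
\textup{(b)} Under Assumption~\ref{ass:3}, the solution lies in $C^1([0,\infty);C^{1,\alpha}(\cO))$, and $p_t\in\cB_M$ for $0\le t\le T$.
\end{theorem}

\subsection{Finite-Time Convergence of the Empirical Score}

The gain in empirical log-likelihood is $\Pn\theta_t$, with derivative $\Pn D(p_t)$. By Lemma~\ref{lem:score}, this derivative is nonnegative and vanishes exactly when $r_{p_t}=0$, which is \cite[Lemma 6.2]{CLM}. An upper bound on the gain gives the next theorem, whose part (b) is \cite[Theorem 6.3]{CLM}. The proofs are in Appendices~\ref{app:stop} and~\ref{app:B}.

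\begin{theorem}[Finite stopping time]\label{thm:stop}
\textup{(a)} For every density $p_0$ and all $\tau,w>0$,
\[
\min_{0\le t\le\tau}\Pn D(p_t)\le\frac{\log J(w)}{\tau}+\frac w\sigma.
\]
In particular, every positive tolerance is reached if the observations lie in the support of $P_0$.

\noindent\textup{(b)} Under Assumption~\ref{ass:3}, $\Pn D(p_t)\le\delta_n$ for some $t\in[0,T]$.
\end{theorem}

\subsection{Asymptotic Linearity and Efficiency}

The last hypothesis ties the estimated EIF to the RKHS.

\begin{assumption}\label{ass:4}
For each $n$ there is, almost surely, a sequence $(h_{n,j})_{j\ge1}$ in $\cH$ with $\hP h_{n,j}=0$ such that
\begin{enumerate}
\item[(i)] $\|h_{n,j}-\phi_n\|_*\to0$ as $j\to\infty$;
\item[(ii)] $\sup_j\|h_{n,j}\|=O_P(1)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:uniform}
Assumption 4 of \cite{CLM} has a third clause, placing the approximating functions in a Donsker class, which we drop. It also suppresses the index $n$ and writes (ii) as $\sup_j\|h_j\|<\infty$. The proof there uses this bound uniformly in $n$, when it multiplies it by an $o(n^{-1/2})$ factor and concludes that the product is $o_P(n^{-1/2})$. Our (ii) makes this explicit. If the bound is only required to be finite for each $n$, the theorem is false (Proposition~\ref{prop:example}).
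\end{remark}

The main theorem contains \cite[Theorem 6.4]{CLM}. It is proved in Appendix~\ref{app:eff}.

\begin{theorem}[Asymptotic linearity and efficiency]\label{thm:main}
Let $\delta_n=o(n^{-2})$, let $t_n\ge0$ be any time with $\Pn D(p_{t_n})\le\delta_n$, and put $\hP=P_{t_n}$. Under Assumptions~\ref{ass:1}\textup{(a)}, \ref{ass:2} and~\ref{ass:4},
\[
\Psi(\hP)-\Psi(P^*)=\Pn\phi^*_{P^*}+o_P(n^{-1/2}).
\]
If Assumption~\ref{ass:1}\textup{(b)} also holds, then $\Pn\phi^*_{\hP}=o_P(n^{-1/2})$.
\end{theorem}

An estimator that is asymptotically linear with the canonical gradient as influence function is regular and efficient \cite[Lemma 25.23]{vdV}. The flow and the stopping rule do not involve $\Psi$, so one fit serves every parameter that meets the assumptions. Vector parameters are handled coordinatewise.

\section{Discussion and Future Work}

The proof shows where the remaining hypotheses matter. Assumption~\ref{ass:4} asks for more than density of $\cH$ in $L^2(P^*)$. A bounded sequence in $\cH$ has a weakly convergent subsequence, so (i) and (ii) force $\phi_n$ to agree $P^*$-almost everywhere with an element of $\cH$. This restriction is equally present in \cite{CLM}. It would be useful to cover rougher gradients, and to derive Assumptions~\ref{ass:1} and~\ref{ass:2} from conditions on $p_0$, in the manner of \cite{LLM}. We do not address these questions or the effect of discretizing the flow.

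\appendix

\section{Proofs of the Main Results}\label{app:A}

\subsection{The Score Inequality}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Write $r=r_q$. For $h\in\cH_q$ we have $\Pn h=\langle h,\widehat m\rangle=\langle h,r\rangle$. The choices $h=r$ and $h=D(q)$ give $\Pn r=\|r\|^2$ and $\Pn D(q)=\Pn r^2$. Hence
\[
\|r\|^4=(\Pn r)^2\le\Pn r^2=\Pn D(q)\le\|r\|_\infty^2\le\|r\|^2.
\]
The last claim follows from $|\Pn h|\le\|h\|\,\|r\|$.
\end{proof}

\subsection{Existence and Uniqueness of the Flow}\label{app:exist}

\begin{proof}[Proof of Theorem~\ref{thm:exist}\textup{(a)}]
Define $V(\theta)=D(p_0e^\theta)$ for all $\theta\in\cH$. By \eqref{eq:bounded}, $\|V(\theta)\|\le1$. If $\|\theta\|,\|\theta'\|\le R$, then \eqref{eq:embed} gives
\[
\|m_{p_0e^\theta}-m_{p_0e^{\theta'}}\|\le\|e^\theta-e^{\theta'}\|_\infty\le e^R\|\theta-\theta'\|.
\]
By \eqref{eq:D}, $D(q)$ is a smooth function of the nonzero vector $m_q$, since it involves only sums, products, inner products and division by $\|m_q\|^2$. So $V$ is locally Lipschitz.

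Let $\theta_t$ be the global solution of $\dot\theta_t=V(\theta_t)$, $\theta_0=0$. Then $\|\theta_t\|\le t$, and $p_t=p_0e^{\theta_t}$ solves \eqref{eq:flow}. Its mass stays equal to one, because dominated convergence and \eqref{eq:bounded} give $\frac{d}{dt}\int p_t\,d\mu=\int D(p_t)\,p_t\,d\mu=0$.

If $q_t$ is any solution with $q_0=p_0$, then $t\mapsto D(q_t)$ is continuous in $\cH$. Put $\vartheta_t=\int_0^tD(q_s)\,ds$. Solving the scalar linear equation at each point gives $q_t=p_0e^{\vartheta_t}$. Thus $\dot\vartheta_t=V(\vartheta_t)$ and $\vartheta_0=0$, so $\vartheta=\theta$.
\end{proof}

\subsection{Convergence of the Empirical Score}\label{app:stop}

\begin{proof}[Proof of Theorem~\ref{thm:stop}\textup{(a)}]
Suppose that $\theta_\tau$ is Lipschitz with constant $L\tau$ on each slice. For every $i$,
\[
1=P_0e^{\theta_\tau}\ge P_0(B_i(w))\,e^{\theta_\tau(O_i)-L\tau w},
\]
so $\theta_\tau(O_i)\le\log J(w)+L\tau w$. Averaging over $i$ gives
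\begin{equation}\label{eq:stop}
\min_{0\le t\le\tau}\Pn D(p_t)\le\frac1\tau\int_0^\tau\Pn D(p_t)\,dt=\frac{\Pn\theta_\tau}{\tau}\le\frac{\log J(w)}\tau+Lw.
\end{equation}
Since $\|\theta_\tau\|\le\tau$, we may take $L=1/\sigma$ by \eqref{eq:kernel}.
\end{proof}

\subsection{Asymptotic Linearity and Efficiency}\label{app:eff}

\begin{lemma}\label{lem:equi}
Let $h_n\in\cH$ be random, with $\|h_n\|=O_P(1)$ and $\|h_n-\phi\|_*=o_P(1)$. Then $\Gn(h_n-\phi)=o_P(1)$.
\end{lemma}

\begin{proof}
Partition $\cO$ into finitely many Borel cells $S$ of diameter at most $\eta$. Discard the $P^*$-null cells, which almost surely contain no observation, and let $N$ cells remain. A bar denotes the $P^*$-average over the cell containing the argument, so that $\bar h(o)=\langle h,\bar k_o\rangle$ for $h\in\cH$. Write
\[
h_n-\phi=(h_n-\bar h_n)+(\bar h_n-\bar\phi)+(\bar\phi-\phi).
\]
Apply $\Gn$. Use Cauchy--Schwarz in $\cH$ on the first term, and over the cells on the second. Since averaging does not increase $\|\cdot\|_*$, we get
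\[
|\Gn(h_n-\phi)|\le\|h_n\|\,\xi_1+\|h_n-\phi\|_*\,\xi_2+\xi_3,
\]
where
\[
\xi_1=\Bigl\|\frac1{\sqrt n}\sum_{i=1}^n(k_{O_i}-\bar k_{O_i})\Bigr\|,\qquad
\xi_2^2=\sum_S\frac{(\Gn\one_S)^2}{P^*(S)},\qquad
\xi_3=|\Gn(\bar\phi-\phi)|.
\]
Variances of independent centered terms add, so by \eqref{eq:kernel}, for every $n$,
\[
\E\xi_1^2\le\eta^2/\sigma^2,\qquad\E\xi_2^2\le N,\qquad\E\xi_3^2\le\|\bar\phi-\phi\|_*^2.
\]
In particular $\|h_n-\phi\|_*\,\xi_2=o_P(1)$. For $\varepsilon,R>0$, Chebyshev's inequality gives
\[
\limsup_n\Pr\{|\Gn(h_n-\phi)|>3\varepsilon\}
\le\limsup_n\Pr\{\|h_n\|>R\}+\frac{R^2\eta^2}{\sigma^2\varepsilon^2}+\frac{\|\bar\phi-\phi\|_*^2}{\varepsilon^2}.
\]
As $\eta\to0$ we have $\|\bar\phi-\phi\|_*\to0$, because this holds for continuous functions and they are dense in $L^2(P^*)$. Let $\eta\to0$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
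Let $h_n$ be the first $h_{n,j}$ with $\|h_{n,j}-\phi_n\|_*\le1/n$. Then $\|h_n\|=O_P(1)$, and $\|h_n-\phi\|_*=o_P(1)$ by Assumption~\ref{ass:1}(a). We have
\begin{equation}\label{eq:chain}
\Psi(\hP)-\Psi(P^*)\ \doteq\ -P^*\phi_n\ \doteq\ -P^*h_n\ \doteq\ (\Pn-P^*)h_n\ \doteq\ \Pn\phi.
\end{equation}
The first step is \eqref{eq:vm} with Assumption~\ref{ass:2}. The second changes the value by at most $1/n$. The third holds because $|\Pn h_n|\le\|h_n\|\delta_n^{1/4}$ by Lemma~\ref{lem:score}. The fourth is Lemma~\ref{lem:equi}, as $P^*\phi=0$.

Finally, Assumption~\ref{ass:1}(b) and \eqref{eq:chain} give
\[
\Pn\phi_n=(\Pn-P^*)(\phi_n-\phi)+(\Pn\phi+P^*\phi_n)\doteq0.\qedhere
\]
\end{proof}

\section{H\"older Regularity and the Horizon $T$}\label{app:B}

\begin{proof}[Proof of Theorems~\ref{thm:exist}\textup{(b)} and~\ref{thm:stop}\textup{(b)}]
The function $D(p_t)$ is a linear combination of $k_{O_1},\dots,k_{O_n}$ and $m_{p_t}$, with coefficients continuous in $t$. By \eqref{eq:embedholder} it is therefore continuous in $t$ with values in $C^{1,\alpha}(\cO)$. So $\theta\in C^1([0,\infty);C^{1,\alpha}(\cO))$.

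On a given slice, let $a_0,a_1,a_2$ and $b_0,b_1,b_2$ be the three terms of \eqref{eq:holder} for functions $u$ and $v$. On the unit cube $|x_i-x_i'|\le|x-x'|^\alpha$, so $[u]_\alpha\le a_1$ and $[v]_\alpha\le b_1$. By the product rule, the three terms for $uv$ are at most $a_0b_0$, $a_0b_1+a_1b_0$ and $a_0b_2+2a_1b_1+a_2b_0$. Hence $\|uv\|_{1,\alpha}\le2\|u\|_{1,\alpha}\|v\|_{1,\alpha}$.

It follows that the series $p_t=\sum_{l\ge0}p_0\theta_t^l/l!$ and its termwise time derivative converge in $C^{1,\alpha}(\cO)$, locally uniformly in $t$. Thus $p\in C^1([0,\infty);C^{1,\alpha}(\cO))$ and
\[
\|p_t\|_{1,\alpha}\le\|p_0\|_{1,\alpha}\exp(2\|\theta_t\|_{1,\alpha}).
\]

If $t\le T$ and $p_s\in\cB_M$ for all $s\le t$, then \eqref{eq:D}, \eqref{eq:bounded} and Assumption~\ref{ass:3} give $\|\theta_t\|_{1,\alpha}\le M_{1,\alpha}t$. Since $C_{\rm alg}>2$, this yields $\|p_t\|_{1,\alpha}<M$. The norm starts below $M$ and therefore has no first time in $[0,T]$ at which it reaches $M$. This proves Theorem~\ref{thm:exist}(b).

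In particular $\|\theta_T\|_{1,\alpha}\le M_{1,\alpha}T$, so \eqref{eq:stop} applies with $\tau=T$ and $L=M_{1,\alpha}$. For $w=\delta_n/(2M_{1,\alpha})$, both terms on its right side are at most $\delta_n/2$. This proves Theorem~\ref{thm:stop}(b).
\end{proof}

\section{Uniformity in Assumption 4}\label{app:C}

\begin{proposition}\label{prop:example}
Let $d=1$, let $P^*$ be uniform on $\cO$, and let $(\delta_n)$ be any positive sequence. There are a pathwise differentiable $\Psi:\cM\to\R$ and smooth, positive, data-dependent initial densities with the following properties. The time $t_n=0$ meets the stopping rule. Assumptions~\ref{ass:1}--\ref{ass:3}, Assumption~\ref{ass:4}\textup{(i)} and both Donsker conditions of \cite{CLM} hold, and $\sup_j\|h_{n,j}\|<\infty$ for each $n$. Both conclusions of Theorem~\ref{thm:main} fail.
\end{proposition}

\begin{proof}
\emph{Initial densities.} For $n=1,2,\dots$ in turn, partition $[0,1]$ into finitely many nondegenerate intervals of length at most $\sigma\sqrt{\delta_n}/2$. Choose a nonempty open subinterval of each, and call their union $I_n$. On each of the four copies in $\cO$ of each subinterval, place a smooth probability density, called a bump of level $n$. Take the subintervals so short that $\{x\in I_n\}$ has mass at most $4^{-n}$ under $P^*$ and under each of the finitely many bumps of lower level. The sets
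\[
U_n=\Bigl\{o:x\in I_n\setminus\bigcup_{l>n}I_l\Bigr\}
\]
are disjoint and satisfy $P^*(U_n)\le1/4$. Each bump of level $n$ gives $U_n$ mass at least $11/12$.

Let $b_i$ be the bump of level $n$ in the partition interval and slice of $O_i$. With $p^*$ the density of $P^*$, set
\[
p_0=\frac{1-\gamma_n}{n}\sum_{i=1}^nb_i+\gamma_np^*,\qquad\gamma_n=\min\{1/12,\sqrt{\delta_n}/4\}.
\]
By \eqref{eq:kernel} and $\Pi_{p_0}m_{p_0}=0$,
\[
\|r_{p_0}\|\le\|\widehat m-m_{p_0}\|\le\sqrt{\delta_n}/2+2\gamma_n\le\sqrt{\delta_n}.
\]
So Lemma~\ref{lem:score} allows $t_n=0$. Also $\hP(U_n)\ge(11/12)^2>0.8$.

\emph{Gradients.} Let $f(o)=2y-1$. Let $\Lambda_n$ be the continuous linear map sending a function in $L^2(P^*)$ to its means under $P^*$ and the bumps of level $n$. The function $f\one\{x\notin I_n\}$ lies in $\ker\Lambda_n$ and is within $2^{-n}$ of $f$ in $L^2(P^*)$.

The Gaussian RKHS is uniformly dense in the continuous functions on a compact set \cite{MXZ}, so $\cH$ is dense in $L^2(P^*)$. Then $\cH\cap\ker\Lambda_n$ is dense in $\ker\Lambda_n$: replace an approximation $g\in\cH$ by $g-A\Lambda_ng$, where $A$ is a linear right inverse of $\Lambda_n|_{\cH}$ on its finite-dimensional range. We can therefore fix nonrandom $f_n\in\cH$ with
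\[
P^*f_n=\hP f_n=0,\qquad\|f_n-f\|_*\le2^{1-n}.
\]
A sequence of functions with summable variances is Donsker \cite[Theorem 2.13.1]{vdVW}. So $\{f_n-f\}$ is Donsker, and so is its translate $\{f_n\}$.

\emph{The parameter.} Take a smooth $\chi$ equal to $0$ on $[0,0.6]$ and to $1$ on $[0.8,1]$, and define
\[
\Psi(P)=Pf+\sum_{l\ge1}\chi(P(U_l))\,P(f_l-f).
\]
For any $P$, at most one $U_l$ has mass above $1/2$. All other summands vanish on a total variation neighborhood of $P$. There $\Psi$ is a smooth function of finitely many means of bounded functions, so it is pathwise differentiable.

Near $P^*$ we have $\Psi(P)=Pf$, and near $\hP$ we have $\Psi(P)=Pf_n$. Hence $\phi=f$, $\phi_n=f_n$, $\Psi(\hP)=\Psi(P^*)=0$ and $R_2=0$. The listed assumptions hold with $h_{n,j}=f_n$. But $\sqrt n\,\Pn f$ and $\sqrt n\,\Pn f_n$ both converge in law to $N(0,1)$, so both conclusions fail.
\end{proof}

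\end{document}
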